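# Who May Disqualify? Stable Standards for Fairness-Accuracy Tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothblum and Yona proposed to disqualify a classifier whenever some alternative narrows one of its disparities at a small enough cost in accuracy. That alternative may itself be disqualified. We ask whether one can insist that it be acceptable: is there a set consisting of exactly those classifiers that none of its members disqualifies? Such a *stable standard* is a von Neumann–Morgenstern stable set of a relation with cycles, so its existence is not automatic.

We prove that a stable standard exists for the convex hull of any finite class, any continuous convex loss, any finite collection of overlapping groups, and any strictly concave scaling of accuracy into fairness. For the square-root scaling of Rothblum and Yona, every stable standard retains at least 3/4 of the accuracy gain that can be justified against exact parity, and this constant is optimal. For the squared loss, an approximately stable standard can be computed in polynomial time. Convexity is essential: with three or more groups, only linear scalings guarantee a stable standard for all finite classes at all values of the tradeoff parameter.

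## 1 Introduction

Whether a disparity between groups is justified depends on what else could have been done. Rothblum and Yona (2021) turn this principle into a definition. A classifier is *disqualified* if some alternative in a benchmark class $\mathcal H$ reduces one of its disparities by more than the suitably scaled loss in accuracy. It is *$\gamma$-fair* if there is no such alternative, where $\gamma$ sets the exchange rate. Disparities are directed: a group that is behind another may point to any classifier that improves its own relative position.

As a result, disqualification can run in circles. Consider three groups and two classifiers with equal 0/1 loss, whose true positive rates are
$$(0.2,\ 0.4,\ 0.8)\qquad\text{and}\qquad(0.2,\ 0.6,\ 0.8).$$
The middle group uses the second classifier to disqualify the first. The bottom group uses the first to disqualify the second. Every mixture of the two is disqualified as well. If these are the available options, then all of them are forbidden, each because of an alternative that is also forbidden.

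**Acceptable alternatives.** It seems reasonable to ask that a challenger point to something the decision-maker would be allowed to use. Courts have reasoned along similar lines. In *Ricci v. DeStefano*, 557 U.S. 557 (2009), one proposed alternative was rejected because adopting it would have violated another provision of the same statute. For disqualification, the requirement is self-referential:

> A classifier is acceptable if and only if no acceptable classifier disqualifies it.

We call a set of classifiers with this property a *stable standard*. A regulator who adopts one can support every rejection with an alternative that it would approve, and no approved classifier can be used to attack another. We study when such standards exist, how much accuracy they permit, and how to find them.

### 1.1 Related work

**Less discriminatory alternatives.** The closest work is that of Rothblum and Yona (2021), who introduce disqualification, scaling functions and the multi-group extension. They prove that with two groups the convex hull of $\mathcal H$ contains a fair classifier. The example above shows that this fails with three. Later work studies the duty to search for alternatives (Black et al., 2024), their definition and complexity (Laufer et al., 2024), and statistical tests and stopping rules (Auerbach et al., 2024; Hays et al., 2025). In these formulations, the class of permissible alternatives is given in advance. We are not aware of earlier work in which it is determined by the fairness requirement itself.

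**Stable sets.** The solution concept is due to von Neumann and Morgenstern (1944), and is called a *kernel* in graph theory. The idea that only unblocked proposals may block also underlies the credible coalitions of Ray (1989). Stable sets can fail to exist even when the outcomes form a polytope (Lucas, 1968). In finite digraphs they exist if there are no odd directed cycles (Richardson, 1953), or if the relation is a union of two transitive relations (Sands et al., 1982). The latter theorem gives the existence claim of our Theorem 3(i) for subadditive scalings. These sufficient conditions are inherited by subsets of the alternatives. No condition of that kind can give our main theorem, because the classes it covers can contain four classifiers that have no stable standard of their own.

### 1.2 Our contributions

1. **Existence.** The convex hull of any finite class has a stable standard, for any finite number of groups and any strictly concave scaling (Theorem 1).
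2. **A sharp accuracy guarantee.** With three or more disjoint groups and unrestricted alternatives, $\gamma$-fairness under the squared loss permits only the Bayes optimal predictor and exactly balanced predictors (Proposition 1). Stable standards restore a tradeoff. Each retains at least 3/4 of the justifiable accuracy gain, and 3/4 is optimal (Theorem 2).
3. **The role of convexity.** For finite classes, a stable standard always exists with two groups. With three or more, this guarantee characterizes linear scalings (Theorem 3).
4. **An efficient algorithm.** For the squared loss and square-root scaling, we compute an approximately stable standard in polynomial time (Theorem 4).

**Organization.** Section 2 gives the definitions. Sections 3, 4 and 5 treat existence, accuracy and computation, and Section 6 discusses limitations. The proofs are in the appendix.

## 2 Stable standards

**Setup.** Fix a distribution over $(x,y)\in\mathcal X\times\{0,1\}$ and groups $S_1,\dots,S_k\subseteq\mathcal X$, which may overlap. Assume that $\eta=\min_i\Pr[x\in S_i,\,y=1]$ is positive. A classifier is a map $h:\mathcal X\to[0,1]$, and $\ell(h)$ is its expected loss. For an ordered pair $e=(i,j)$, define
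$$r_i(h)=\mathbb E[h(x)\mid x\in S_i,\ y=1],\qquad \mathrm{Imb}_e(h)=r_j(h)-r_i(h).$$
The *spread* of $h$ is $\sigma(h)=\max_e\mathrm{Imb}_e(h)\in[0,1]$, a convex function of $h$. We call $h$ *balanced* if $\sigma(h)=0$.

**Disqualification.** A *scaling function* is a continuous, strictly increasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. We set $f(a)=0$ for $a<0$, and use the same $f$ for all pairs of groups. The parameter $\gamma>0$ is absorbed into $f$. For the squared loss, Rothblum and Yona propose
$$f(a)=\sqrt{2\gamma a/\eta}.\tag{1}$$

**Definition 1** (Rothblum and Yona). A classifier $g$ *disqualifies* $h$ if there is a pair $e$ with $\mathrm{Imb}_e(h)>0$ and
$$\mathrm{Imb}_e(h)-\mathrm{Imb}_e(g)>f\big(\ell(g)-\ell(h)\big).\tag{2}$$
A classifier is *fair* with respect to $\mathcal H$ if no member of $\mathcal H$ disqualifies it.

**Definition 2.** A set $K\subseteq\mathcal H$ is a *stable standard* if no member of $K$ disqualifies another, and every classifier in $\mathcal H\setminus K$ is disqualified by a member of $K$.

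A stable standard of a nonempty class is nonempty, and it contains every fair classifier in the class. In the opening example, with $\mathcal H$ the set of mixtures, each single mixture is a stable standard.

**Why relax fairness?** With more than two groups, the original requirement can exclude every compromise, even when the benchmark is as rich as possible.

**Proposition 1.** *Let $\mathcal X$ be finite and partitioned into $k\ge3$ groups. Let $\ell$ be the squared loss, and let $\mathcal H$ contain all classifiers. For any scaling function, every fair classifier is either balanced or Bayes optimal.*

Intuitively, accuracy spent on one disparity could have been spent on another, which gives some other pair of groups a complaint. See Appendix A for the proof.

**The shape of a standard.** Write $h\preceq g$ if $\mathrm{Imb}_e(h)\le\max\{\mathrm{Imb}_e(g),0\}$ for all $e$. This relation is reflexive, transitive and closed. The *box* of $g$ is $B(g)=\{h\in\mathcal H:h\preceq g\}$.

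**Lemma 1.**

(a) *If $h\preceq g$, then $g$ does not disqualify $h$. If $h\not\preceq g$ and $\ell(g)\le\ell(h)$, then it does.*

(b) *Let $h\preceq g$. Then $|\mathrm{Imb}_e(g)-\mathrm{Imb}_e(h)|\le\sigma(g)-\sigma(h)$ for every $e$. If $\mathrm{Imb}_e(g)\ge0$, then $0\le\mathrm{Imb}_e(h)\le\mathrm{Imb}_e(g)$.*

(c) *If $\sigma(h)-\sigma(g)>f(\ell(g)-\ell(h))$, then $g$ disqualifies $h$.*

By (a), every stable standard is a chain: as its members become less accurate, all of their disparities weakly shrink.

## 3 Existence

A *convex instance* consists of a nonempty compact convex class $\mathcal H$ in a finite-dimensional function space, and a loss that is continuous and convex on $\mathcal H$. We also require that $\mathcal H$ be a polytope or contain a balanced classifier, such as a constant. The main example is the convex hull of a finite class, under the squared or expected 0/1 loss.

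**Theorem 1.** *Every convex instance has a stable standard, for every finite collection of groups and every strictly concave scaling function. Moreover, some stable standard has a most accurate member that minimizes $\ell+\kappa\sigma$ over $\mathcal H$ for some $\kappa\ge0$.*

See Appendix B for the proof. We start from a minimizer of $\ell+\kappa\sigma$ and gradually raise the price of spread, never letting a disparity grow. This traces a chain, which disqualifies every classifier off the chain that is no more accurate than the starting point. If $\kappa$ is too small, later points of the chain disqualify its start. If $\kappa$ is too large, some more accurate classifier escapes. A connectedness argument produces a chain with neither defect.

## 4 Accuracy and the role of convexity

### 4.1 How much accuracy does a standard permit?

Suppose that $\mathcal H$ contains balanced classifiers, and let $b$ be a most accurate one. Define the *gain* $a(h)=\ell(b)-\ell(h)$ and the *justifiable gain*
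$$A=\max\{a(h): h\in\mathcal H,\ b\text{ does not disqualify }h\}.$$
Every stable standard contains $b$, so none can permit a gain above $A$. Although stable standards need not be unique, they all come close to this bound.

**Theorem 2.** *Consider a convex instance containing a balanced classifier, with $f(a)=c\sqrt a$ for some $c>0$. Every stable standard $K$ satisfies*
$$\tfrac34A\ \le\ \max_{h\in K}a(h)\ \le\ A.$$
*The constant $3/4$ cannot be increased, even for two groups and the squared loss.*

See Appendix C for the proof. If some $h$ is more accurate than $b$, then $A>0$, since $(1-\varepsilon)b+\varepsilon h$ has gain at least $\varepsilon a(h)$ and spread at most $\varepsilon$. Thus, in the setting of Proposition 1, once the Bayes optimal predictor is disqualified, no fair classifier has positive gain, whereas every stable standard has a member that does.

### 4.2 Dropping the assumptions

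**Theorem 3.**

(i) *With two groups, every finite class has one or two stable standards, for any scaling function.*

(ii) *If $f$ is linear, every finite class has a stable standard, for any number of groups.*

(iii) *Let $k\ge3$, and suppose that $f$ is not linear on $[0,1]$. For every sufficiently small $c>0$, some class of four classifiers has no stable standard under the scaling $cf$. The loss can be squared or 0/1. For the scaling (1), such a class exists for every $\gamma>0$.*

(iv) *With four groups and a scaling of the form $f(a)=ca^2$, a convex instance can have no stable standard.*

See Appendix D for the proof. Rothblum and Yona choose the scaling so that the Bayes optimal predictor is always fair at $\gamma=1$. Under the squared loss this excludes linear scalings, because shifting a rate by $\varepsilon$ costs only $O(\varepsilon^2)$. With their scaling, a finite list of models may therefore have no stable standard, and allowing convex combinations always provides one.

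## 5 Computing a standard

Call $K$ *$\alpha$-stable* if every classifier outside $K$ is disqualified by a member, and no member disqualifies another once $\alpha$ is added to the right side of (2).

**Theorem 4.** *Suppose we are given a dataset, its groups, the rational predictions of finitely many classifiers on it, and rational $\gamma,\alpha>0$. Let $\mathcal H$ be the convex hull of the classifiers, with the empirical squared loss and the scaling (1). In time polynomial in the input size and $1/\alpha$, one can compute a list of classifiers in $\mathcal H$ with the following property: the list, together with all classifiers that no listed one disqualifies, is $\alpha$-stable on the dataset.*

A regulator can publish the list and assess any proposed classifier by comparison with it. The algorithm follows the chain of Section 3 in small steps, each a convex quadratic program, and finds the initial price by bisection. See Appendix E.

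## 6 Discussion

**Regularization.** Rothblum and Yona explain that minimizing a fairness-regularized loss need not give a fair classifier. Theorem 1 gives regularization a role: for a suitable price, a minimizer of loss plus spread is a most accurate member of a stable standard.

**Limitations.** Stability does not select a unique standard. Theorem 2 limits how much the choice matters for accuracy, but the choice can still favor one group over another. Our proofs also use the fact that all pairs of groups are compared under one scaling function. Existence remains open for pair-dependent scalings, and for constraining true and false positive rates together.

**Additional related work.** The imbalance used here measures violations of equal opportunity (Hardt et al., 2016). Deciding whether a general digraph has a kernel is NP-complete (Chvátal, 1973). Andrikopoulos and Sampanis (2026) study stable sets of abstract relations on infinite sets.

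## A Basic facts

**Proof of Lemma 1.** Part (a) follows from (2), since $f\ge0$ and $f$ vanishes on $(-\infty,0]$.

For (b), the second claim follows by applying the definition of $\preceq$ to $e$ and to its reverse. Now order the groups so that $r_i(g)$ is nondecreasing in $i$. By the second claim, $r_i(h)$ and $d_i=r_i(g)-r_i(h)$ are nondecreasing too. Hence $|d_j-d_i|\le d_k-d_1=\sigma(g)-\sigma(h)$.

For (c), use a pair $e$ with $\mathrm{Imb}_e(h)=\sigma(h)$, which is positive, and note that $\mathrm{Imb}_e(g)\le\sigma(g)$. ∎

**Proof of Proposition 1.** Discard points of probability zero and let $h^\star(x)=\mathbb E[y\mid x]$. Then $\ell(h)=\ell(h^\star)+\mathbb E(h-h^\star)^2$. Suppose that $h$ is fair, is not balanced, and differs from $h^\star$ on $S_m$.

Suppose two groups other than $S_m$ have rates $r_i<r_j$. Replace $h$ by $h^\star$ on $S_m$, and move it slightly toward 1 on $S_i$. This lowers both the loss and $\mathrm{Imb}_{(i,j)}$, contradicting fairness. So the other groups share one rate, which differs from $r_m$.

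Fix $j\ne m$. Then $h=h^\star$ on $S_j$: otherwise the same argument applies with $j$ in place of $m$, using $S_m$ and a third group.

On $S_m$, move $h$ a fraction $\varepsilon$ of the way to $h^\star$. This saves $\Omega(\varepsilon)$ loss and changes $r_m$ by at most $\varepsilon$. On $S_j$, move $h$ a fraction $2\varepsilon/|r_j-r_m|$ of the way to 0 if $r_j>r_m$, and to 1 otherwise. This costs $O(\varepsilon^2)$ and moves $r_j$ toward $r_m$ by at least $2\varepsilon$. For small $\varepsilon$, the result disqualifies $h$. ∎

**Realizing examples.** Our examples use $k$ disjoint groups of equal mass, each with a fraction $\beta$ of positives. The features reveal group and label. A classifier that assigns $r_i$ to the positives of $S_i$, and $q$ to all negatives, has rates $r_i$ and squared loss
$$\frac\beta k\sum_i(1-r_i)^2+(1-\beta)q^2.$$
Its 0/1 loss is the same expression without the squares. Solving for $q$ gives two facts for either loss.

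- **(R1)** Every rate vector in $[0,1]^k$ can be combined with every loss in $[\beta,1-\beta]$.
- **(R2)** Let $\beta=1/2$ and let $\tau$ be small. Any $O(\tau)$ perturbation of the rates and loss of the constant $1/2$ is realized by a classifier within $O(\tau)$ of that constant. For the 0/1 loss, this classifier depends affinely on the perturbation.

## B Proof of Theorem 1

### B.1 Discrete descents

**Lemma 2.** *In a convex instance, $g\mapsto B(g)$ is a continuous correspondence with nonempty, compact, convex values.*

*Proof.* The graph is closed, the values are convex, and $g\in B(g)$. It remains to show that if $g_n\to g$ and $h\in B(g)$, then the distance from $h$ to $B(g_n)$ tends to zero.

If $\mathcal H$ is a polytope, we use the bound of Hoffman (1952): for a fixed matrix $M$, the distance from $x$ to a nonempty set $\{x':Mx'\le u\}$ is at most $C_M\|(Mx-u)_+\|$. The sets $B(g_n)$ have this form, and $h$ violates their constraints by $o(1)$.

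If $\mathcal H$ contains a balanced $b$, then for every $\varepsilon\in(0,1)$ the classifier $(1-\varepsilon)h+\varepsilon b$ lies in $B(g_n)$ for all large $n$. ∎

Fix a Euclidean norm with $\|h\|\le1$ on $\mathcal H$, and put $\ell_N(h)=\ell(h)+\|h\|^2/N$. For $\lambda\in[N^{-1/2},N]$, define prices $\lambda_j=\lambda+j/N^2$ for $0\le j\le N^3$, and let
$$h_0=\arg\min_{\mathcal H}\,(\ell_N+\lambda_0\sigma),\qquad h_j=\arg\min_{B(h_{j-1})}(\ell_N+\lambda_j\sigma).\tag{3}$$
The minimizers are unique. By Lemma 2 and Berge's maximum theorem, each is continuous in $\lambda$.

The boxes are nested, so $\sigma_j=\sigma(h_j)$ is nonincreasing, and $h_j$ minimizes $\ell_N+\lambda_j\sigma$ over its own box. Strong convexity at $h_{j-1}$ and optimality of $h_j$ give, respectively, the two inequalities
$$\lambda_{j-1}(\sigma_{j-1}-\sigma_j)+\frac{\|h_j-h_{j-1}\|^2}{N}\ \le\ \ell_N(h_j)-\ell_N(h_{j-1})\ \le\ \lambda_j(\sigma_{j-1}-\sigma_j).\tag{4}$$
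Hence $\ell_N(h_j)$ is nondecreasing and $\|h_j-h_{j-1}\|^2\le1/N$. Summing (4) over consecutive indices shows that $h_j$ minimizes $\ell_N+\lambda_j\sigma$ over the entire sequence.

Let $\sigma^\star$ be the least spread of a minimizer of $\ell$. Comparing $h_0$ with that minimizer gives
$$\sigma_0\le\sigma^\star+\frac1{N\lambda}\le\sigma^\star+N^{-1/2}.$$

### B.2 Passing to the limit

Let $Z=\mathcal H\times[0,\infty]$, with a metric for its compact topology. Record the sequence (3) as
$$D_N(\lambda)=\big((h_0,\lambda_0),\ \{(h_j,\lambda_j)\}_j\big).$$
This is a point in the product of $Z$ with the space of nonempty compact subsets of $Z$ under the Hausdorff metric. The product is compact, and $D_N$ is a continuous curve in it.

A *descent* is a limit $((t,\kappa),\Gamma)$ of points $D_N(\lambda)$, along some sequence of pairs $(N,\lambda)$ with $N\to\infty$. The set $\mathcal D$ of descents is closed. By compactness,
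$$\sup_\lambda\ \mathrm{dist}(D_N(\lambda),\mathcal D)\to0.\tag{5}$$

Put $J_\lambda=(\ell+\lambda\sigma)/(1+\lambda)$ and $J_\infty=\sigma$. This is a continuous function on $Z$. For a descent, let $P$ be the projection of $\Gamma$ to $\mathcal H$. Taking limits in Section B.1 gives the following properties.

- **(D1)** $P$ is compact and connected, and contains $t$. All prices in $\Gamma$ are at least $\kappa$, and $\Gamma$ contains a point $(z,\infty)$.
- **(D2)** Any two members of $P$ can be named $g,h$ so that $h\preceq g$ and $\ell(h)\ge\ell(g)$. Every $h\in P$ satisfies this with $g=t$.
- **(D3)** If $(h,\lambda)\in\Gamma$, then $h$ minimizes $J_\lambda$ over $B(h)$ and over $P$.
- **(D4)** $t$ minimizes $J_\kappa$ over $\mathcal H$, and $\sigma(t)\le\sigma^\star$.

Connectedness holds because the step lengths tend to zero. Minimality over $B(h)$ uses Lemma 2 to approximate each competitor from within the boxes of the approximating classifiers.

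### B.3 Choosing a descent

For $w\in P$, write $\Delta_w=\ell(w)-\ell(t)\ge0$. Call a descent *safe* if
$$\sigma(t)-\sigma(w)\le f(\Delta_w)\quad\text{for all }w\in P.$$
Call it *guarded* if some $w\in P$ satisfies
$$\sigma(t)-\sigma(w)\ge f(\Delta_w)\qquad\text{and}\qquad\kappa\le\frac{\delta}{f(\Delta_w+\delta)-f(\Delta_w)}\quad\text{for all }\delta>0.\tag{6}$$

**Lemma 3.** *Some descent is both safe and guarded.*

*Proof.* Both conditions define closed subsets of $\mathcal D$. A descent with $\kappa=\infty$ is safe, by (D4). A descent with $\kappa=0$ is guarded, with $w=t$.

Suppose that $0<\kappa<\infty$ and that $w$ violates safety. By (D4),
$$\kappa f(\Delta_w)<\kappa(\sigma(t)-\sigma(w))\le\Delta_w.$$
So $\Delta_w>0$, and concavity gives $f(\Delta_w+\delta)-f(\Delta_w)\le\delta f(\Delta_w)/\Delta_w\le\delta/\kappa$. The descent is therefore guarded. Thus the two closed sets cover $\mathcal D$.

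If they were disjoint, they would have disjoint open neighborhoods. By (5), for large $N$ the curve $D_N$ would lie in the union of these neighborhoods. It would start in the neighborhood of the guarded set, because every limit point of $D_N(N^{-1/2})$ has $\kappa=0$. It would end in that of the safe set, because every limit point of $D_N(N)$ has $\kappa=\infty$. This contradicts the connectedness of the curve. ∎

### B.4 The standard

Fix a safe and guarded descent. By (6), $\kappa<\infty$. We first show that
$$g\in P,\quad h\preceq g,\quad\ell(h)\le\ell(g)\quad\Longrightarrow\quad h\text{ and }g\text{ have the same imbalances}.\tag{7}$$
By Lemma 1(b), it suffices to prove $\sigma(h)\ge\sigma(g)$. If $g$ occurs in $\Gamma$ with a positive price, this follows from (D3). Otherwise it occurs with price 0, so $\kappa=0$. By (D4) and (D3), both $t$ and $g$ then minimize $\ell$ over $\mathcal H$, and hence so does $h$. Therefore $\sigma(h)\ge\sigma^\star\ge\sigma(t)\ge\sigma(g)$.

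By (D1) and (D2), $\ell(P)$ is an interval $[L_0,L_1]$ with $L_0=\ell(t)$. For each $L$ in it, choose $p_L\in P$ of loss $L$. Put $p_L=p_{L_1}$ for $L>L_1$. By (D2) and (7), the imbalances of $p_L$ do not depend on the choice, and $p_{L'}\preceq p_L$ whenever $L'\ge L$.

The function $s(L)=\sigma(p_L)$ is nonincreasing. It is continuous, because its graph over $[L_0,L_1]$ is compact. For $L\in(L_0,L_1]$, (D3) shows that $p_L$ has a positive price, and hence that this graph has a supporting line from below at $L$. Thus $s$ is convex on $[L_0,L_1]$. Being nonincreasing there and constant afterwards, it is convex on $[L_0,\infty)$.

Define
$$K=\{h\in\mathcal H:\ \ell(h)\ge L_0,\text{ and }h\text{ has the same imbalances as }p_{\ell(h)}\}.$$
This set contains $P$, and $t$ is a most accurate member. We verify that it is stable.

*No member disqualifies another.* Let $g,h\in K$. If $\ell(g)\le\ell(h)$, then $h\preceq g$, so $g$ does not disqualify $h$. Otherwise let $\Delta=\ell(g)-\ell(h)>0$. By Lemma 1(b), convexity of $s$, and safety,
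$$\mathrm{Imb}_e(h)-\mathrm{Imb}_e(g)\le s(\ell(h))-s(\ell(h)+\Delta)\le s(L_0)-s(L_0+\Delta)\le f(\Delta).$$

*Nonmembers with $\ell(h)\ge L_0$ are disqualified.* Suppose that $p_{\ell(h)}$ does not disqualify $h$. Then $h\preceq p_{\ell(h)}$ by Lemma 1(a). If $\ell(h)\le L_1$, then (7) gives $h\in K$. If $\ell(h)>L_1$, then $h\preceq p_{L_1}\preceq z$. Since $z$ minimizes $\sigma$ over $B(z)$, all three have the same spread, and Lemma 1(b) again gives $h\in K$.

*Classifiers with $\ell(h)<L_0$ are disqualified.* Let $\delta=L_0-\ell(h)$. By (D4), $\kappa>0$ and $\sigma(h)-\sigma(t)\ge\delta/\kappa$. Take $w$ from (6). Strict concavity gives
$$f(\Delta_w+\delta)-f(\Delta_w)<2\big(f(\Delta_w+\delta/2)-f(\Delta_w)\big)\le\delta/\kappa.$$
Therefore
$$\sigma(h)-\sigma(w)>f(\Delta_w+\delta)=f(\ell(w)-\ell(h)),$$
and $w$ disqualifies $h$ by Lemma 1(c). ∎

## C Proof of Theorem 2

### C.1 The bound

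The classifiers disqualified by a fixed classifier form an open set, so $K$ is compact. Let $t$ be a most accurate member. Since $b\in K$, we have $0\le a(t)\le A$, and we may assume $A>0$.

Change the units of loss and imbalance so that $A=1$ and $f(a)=\sqrt a$. There is then $g\in\mathcal H$ with $a(g)=1$ and $\sigma(g)\le1$. Suppose for contradiction that $\zeta=3/4-a(t)$ is positive.

For $w\in K$, put $s_w=\sqrt{a(t)-a(w)}$. Stability and Lemma 1 give $w\preceq t$ and, for all $e$,
$$\mathrm{Imb}_e(t)-\mathrm{Imb}_e(w)\le\sigma(t)-\sigma(w)\le s_w.$$
Call $(e,w)$ *tight* if both inequalities are equalities and $s_w>0$. For a tight pair, Lemma 1(b) gives $\mathrm{Imb}_e(t)\ge s_w$. Also $s_w\le\sigma(t)\le\sqrt{a(t)}<1$.

**Claim.** *If $m\in\mathcal H$ and $\delta=a(m)-a(t)>0$, then some tight $(e,w)$ satisfies*
$$\mathrm{Imb}_e(m)-\mathrm{Imb}_e(t)\ge\frac{\delta}{2s_w}.$$

*Proof.* The classifier $(1-\varepsilon)t+\varepsilon m$ has gain at least $a(t)+\varepsilon\delta$. It is therefore outside $K$, and some $w_\varepsilon\in K$ disqualifies it. Along a sequence $\varepsilon\to0$, the pair $e$ used is fixed and $w_\varepsilon\to w\in K$. With $d=\mathrm{Imb}_e(m)-\mathrm{Imb}_e(t)$,
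$$s_{w_\varepsilon}+\varepsilon d\ \ge\ \mathrm{Imb}_e(t)-\mathrm{Imb}_e(w_\varepsilon)+\varepsilon d\ >\ \sqrt{s_{w_\varepsilon}^2+\varepsilon\delta}.$$
Squaring the outer terms gives $2s_{w_\varepsilon}d+\varepsilon d^2>\delta$. In the limit $2s_wd\ge\delta$, so $s_w>0$. The limit of the right inequality shows that $(e,w)$ is tight. ∎

Taking $m=g$ shows that tight pairs exist. Choose a tight pair $(e',z)$ with $s_z<\zeta/2$ if there is one. Otherwise the tight pairs form a compact set, and we choose one with $s_z$ minimal. Put $s=s_z$ and $m=(1-s)z+sg$. Since the gain is concave,
$$\delta=a(m)-a(t)\ \ge\ s\big(1-a(t)-s(1-s)\big)\ \ge\ s\zeta>0.$$
Take $(e,w)$ from the claim, so that
$$d=(1-s)\big(\mathrm{Imb}_e(z)-\mathrm{Imb}_e(t)\big)+s\big(\mathrm{Imb}_e(g)-\mathrm{Imb}_e(t)\big)\ \ge\ \frac{s\zeta}{2s_w}>0.$$

If $s_w<s$, then $s<\zeta/2$ by the choice of $z$. Since $\mathrm{Imb}_e(t)>0$ and $z\preceq t$, we get $d\le s<\zeta/2$. This contradicts the lower bound on $d$.

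If $s_w\ge s$, then $w\preceq z$, so
$$\mathrm{Imb}_e(z)-\mathrm{Imb}_e(w)\le\sigma(z)-\sigma(w)=s_w-s.$$
Tightness now gives $\mathrm{Imb}_e(z)-\mathrm{Imb}_e(t)\le-s$ and $\mathrm{Imb}_e(t)\ge s$. Hence $d\le-(1-s)s+s(1-s)=0$, again a contradiction. ∎

### C.2 Sharpness

Use (R2) with two groups and the squared loss. Measure gains and imbalances in units of $\tau$, and take $c=\sqrt\tau$, so that $f(a)=\sqrt a$ in these units. Let $\mathcal H$ be the convex hull of classifiers $b,z,g$ whose (gain, imbalance) pairs are $(0,0)$, $(1/2,\varepsilon)$ and $(1,1)$. Then $b$ is the only balanced member, and $A\ge1$.

The three classifiers differ by $O(\tau)$ pointwise. So the combination with weights $\pi_b,\pi_z,\pi_g$ has imbalance $\varepsilon\pi_z+\pi_g$ and gain
$$\tfrac12+\tfrac12(\pi_g-\pi_b)+O(\tau)(\pi_b+\pi_g).$$
Let $\varepsilon$ and $\tau$ be small. If the imbalance is below $\varepsilon$, then $\pi_g\le2\varepsilon\pi_b$. Relative to $z$, the combination then loses at least $\pi_b/4$ in accuracy, and reduces the imbalance by at most $\varepsilon\pi_b\le\sqrt{\pi_b/4}$. Thus nothing disqualifies $z$, and $z$ lies in every stable standard.

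A combination with gain $1/2+u$, where $u>0$, has imbalance at least $2u-O(\tau)$. To survive comparison with $z$, it must satisfy $2u-\varepsilon-O(\tau)\le\sqrt u$. Hence $u\le1/4+o(1)$ as $\varepsilon,\tau\to0$. ∎

## D Proof of Theorem 3

**(i)** Let $\mathcal H_+$ and $\mathcal H_-$ consist of the classifiers with $\mathrm{Imb}_{(1,2)}\ge0$ and $\mathrm{Imb}_{(1,2)}\le0$, respectively. Within either class, a disqualifying classifier has strictly smaller spread. Processing classifiers in order of increasing spread shows that each class has a unique stable standard, $K_+$ or $K_-$. A stable standard of $\mathcal H$ is a chain, so it lies in one of the two classes and equals $K_+$ or $K_-$.

Suppose that neither is stable in $\mathcal H$. Then some $p$ of positive imbalance is not disqualified by $K_-$, and some $p'$ of negative imbalance is not disqualified by $K_+$. Choose $w\in K_+$ that equals or disqualifies $p$, and $w'\in K_-$ that equals or disqualifies $p'$. Then
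$$f(\ell(w)-\ell(p))<\sigma(p)\le f(\ell(w')-\ell(p)),$$
so $\ell(w)<\ell(w')$. The same argument with $p'$ gives the reverse inequality, a contradiction.

**(ii)** We use the semikernel induction of Neumann-Lara (1971). Let $f(a)=ca$ for $a\ge0$. Choose $t$ minimizing $\sigma+c\ell$, breaking ties by lower loss. By Lemma 1(c), $t$ disqualifies every more accurate classifier.

Let $\mathcal H'$ consist of the classifiers other than $t$ that $t$ does not disqualify. Each $h\in\mathcal H'$ satisfies $\ell(h)\ge\ell(t)$, $h\preceq t$, and $\sigma(t)-\sigma(h)\le c(\ell(h)-\ell(t))$. By Lemma 1(b), $h$ does not disqualify $t$. Adding $t$ to a stable standard of $\mathcal H'$, which exists by induction, gives one for $\mathcal H$.

**(iii)** Since $f$ is continuous and not linear on $[0,1]$, there are $0<\xi<\xi'<1$, with midpoint $\mu$, such that $f(\xi)+f(\xi')\ne2f(\mu)$. Choose $\beta>0$ with $\xi'\le1-2\beta$. Replace $f$ by $cf$, for any $c$ small enough that the new function satisfies $f(\xi')\le1/10$. For the scaling (1), instead fix $\beta=1/4$ and take $\xi<\xi'$ small enough to meet both bounds.

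We construct classifiers $p_1,p_2,w_1,w_2$ using (R1). Give $p_1$ and $p_2$ the losses $\beta$ and $\beta+\mu-\xi$. Give $w_1$ and $w_2$ the losses $\beta+\mu$ and $\beta+\xi'$, in an order to be chosen. Put $F_{ij}=f(\ell(w_j)-\ell(p_i))>0$. The sums $F_{11}+F_{22}$ and $F_{12}+F_{21}$ are $2f(\mu)$ and $f(\xi)+f(\xi')$, and swapping $w_1,w_2$ exchanges them. So we can choose the order and a number $T$ with
$$F_{11}+F_{22}<T<F_{12}+F_{21}.$$
Let $u_i=F_{ii}F_{12}/T$ and $v_i=F_{ii}F_{21}/T$. For small $\varepsilon>0$,
$$u_i+v_i>F_{ii},\qquad u_1+u_2+\varepsilon<F_{12},\qquad v_1+v_2+\varepsilon<F_{21}.\tag{8}$$
Set $r_1=0$, and give any groups beyond the third rate 0 as well. Let $(r_2-r_1,\ r_3-r_2)$ be $(1/4,1/4)$ plus the following offsets:
$$\begin{aligned}w_1&:\ (u_2+\varepsilon,\ 0),&\qquad p_1&:\ (u_1+u_2+\varepsilon,\ v_1),\\ w_2&:\ (0,\ v_1+\varepsilon),&\qquad p_2&:\ (u_2,\ v_1+v_2+\varepsilon).\end{aligned}$$

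Classifiers with different subscripts are incomparable under $\preceq$. So a stable standard lies within $\{p_i,w_i\}$ for one $i$. Since $w_i\preceq p_i$, it contains $w_i$. By (8), $w_i$ disqualifies $p_i$, so the standard is $\{w_i\}$. But the last two inequalities of (8) show that $w_i$ does not disqualify $p_{3-i}$. Hence no stable standard exists.

**(iv)** Use (R2) with four groups and the 0/1 loss. Work in units of $\tau$ and take $c=1/\tau$, so that $f(a)=a^2$ in these units. For $(u,v)\in[0,1]^2$, let $h_{u,v}$ have loss $-u-2v$ up to a constant, and consecutive rate differences
$$\left(1+\tfrac u8,\quad1-\tfrac u8,\quad1+4u+\tfrac{33}8v\right).$$
These classifiers form a parallelogram. Those with different $u$ are incomparable. For fixed $u$ and $v>0$, we have $h_{u,0}\preceq h_{u,v}$, and $h_{u,0}$ disqualifies $h_{u,v}$ because $33v/8>4v^2$. So a stable standard must be a singleton $\{h_{u,0}\}$.

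Choose $u'\in[0,1]$ so that $d=u'-u$ has $|d|\ge1/2$. Passing from $h_{u',1}$ to $h_{u,0}$ costs $d+2$ in loss. It reduces each positive imbalance by at most $4d+17/4\le(d+2)^2$. So $h_{u',1}$ is not disqualified, and no stable standard exists. ∎

## E Proof of Theorem 4

Let the dataset have $n$ examples, and identify classifiers with their predictions on it. Put
$$\theta=\alpha/3,\qquad\tau=\theta^2/(4n),\qquad M=\lceil1/(\theta\tau)\rceil.$$
For $\lambda\in[0,1/\theta]$, run (3) with $\ell$ in place of $\ell_N$ and prices $\lambda_j=\lambda+j\tau$, for $0\le j\le M$. Write $\ell_j=\ell(h_j)$.

The squared loss is strongly convex, so (4) holds with the empirical mean of $(h_j-h_{j-1})^2$ as its quadratic term. This mean is at most $\tau$. Thus predictions change by at most $\theta/2$ per step, and $\sigma_{j-1}-\sigma_j\le\theta$. Also by (4), listed classifiers of equal loss coincide, and joining consecutive points $(\ell_j,\sigma_j)$ gives the graph of a convex, nonincreasing function $s$.

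Define
$$E(\lambda)=\max_j\{\sigma_0-\sigma_j-f(\ell_j-\ell_0)\}.$$
Call $\lambda$ *good* if $E(\lambda)\le\theta$ and either $\lambda=0$ or $E(\lambda)>0$. The algorithm outputs the list for a good $\lambda$.

**Correctness.** Let $K$ consist of the list and all classifiers that no listed one disqualifies. By construction, every nonmember is disqualified by a member.

No member has loss $\ell_0-\delta$ with $\delta>0$. This is clear if $\lambda=0$. Otherwise take $j$ attaining $E(\lambda)>0$, and put $\Delta=\ell_j-\ell_0$. Optimality of $h_0$ gives $\lambda f(\Delta)<\Delta$. A classifier $h$ of loss $\ell_0-\delta$ then satisfies
$$\sigma(h)-\sigma_0\ge\delta/\lambda\ge f(\Delta+\delta)-f(\Delta),$$
so $h_j$ disqualifies it.

For $h\in K$, let $j$ be the last index with $\ell_j\le\ell(h)$. Then $h\preceq h_j$. If $j<M$, optimality of $h_{j+1}$ gives $\sigma(h)\ge\sigma_{j+1}\ge\sigma_j-\theta$. If $j=M$, optimality of $h_M$ gives $\sigma(h)\ge\sigma_M-1/\lambda_M\ge\sigma_M-\theta$. In both cases, Lemma 1(b) shows that every imbalance of $h$ is within $\theta$ of that of $h_j$.

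Now let $h,h'\in K$ have indices $j,j'$, and suppose that $\mathrm{Imb}_e(h)>0$. If $j'\le j$, then $h\preceq h_{j'}$, so $\mathrm{Imb}_e(h)-\mathrm{Imb}_e(h')\le\theta$. If $j'>j$, put $\Delta=\ell_{j'}-\ell_{j+1}$, which is at most $\ell(h')-\ell(h)$. Then
$$\mathrm{Imb}_e(h)-\mathrm{Imb}_e(h')\le2\theta+\sigma_{j+1}-\sigma_{j'}\le2\theta+s(\ell_0)-s(\ell_0+\Delta)\le3\theta+f(\Delta).$$
The last inequality holds at the breakpoints of $s$ because $E(\lambda)\le\theta$, and between them by concavity of $f$. So $K$ is $\alpha$-stable.

**Running time.** Each step is a convex quadratic program in the mixture weights and one variable for the spread. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979).

To bound bit lengths and sensitivity, we use the standard polyhedral description of parametric quadratic programs (see Robinson, 1981). The parameters of a step are its price and the right sides of its box constraints. For each complementarity pattern, the optimality conditions are a linear system of polynomial size in the parameters, variables and multipliers. The optimal prediction vector is unique. Hence, on each of finitely many closed polyhedra covering the convex set of feasible parameters, it is an affine function of the parameters, with coefficients of polynomial bit length.

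It follows that each step adds only polynomially many bits to a common denominator, and is Lipschitz with constant $2^{\mathrm{poly}}$. The same bounds hold for the composition of all $M+1$ steps. Therefore
$$|E(\lambda)-E(\lambda')|\le2^{\mathrm{poly}}\,|\lambda-\lambda'|^{1/2},$$
where the polynomial is in the input size and $1/\alpha$.

If $E(0)\le\theta$, then 0 is good. Otherwise, note that $E(1/\theta)\le\theta$, since $\lambda(\sigma_0-\sigma_j)\le\ell_j-\ell_0\le1$. Bisect $[0,1/\theta]$, keeping $E>\theta$ at the left endpoint and $E\le\theta$ at the right. These comparisons can be made exactly by squaring. After polynomially many iterations, the two values differ by less than $\theta$. The right endpoint then has $0<E\le\theta$, so it is good. ∎
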